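# How Much Training Is Hidden in Greedy Pruning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy forward selection prunes a network by repeatedly adding the neuron that gives the lowest loss. It updates no weights, yet it has been likened to a form of training. We make this comparison exact for wide two-layer networks on high-dimensional data. Selecting $k$ neurons amounts to running $k$ steps of kernel gradient descent from zero, averaging the iterates, and adding noise of explicit covariance. The step size is logarithmic in the width, and pre-training only subtracts a rank-one term from the kernel. This gives asymptotically exact formulas for the training loss and the test predictions of the pruned network after any amount of pre-training. In long runs the training loss decays as $1/k^2$, while the squared distance to the fully trained network on test inputs decays as $1/k$. Both leading constants increase with pre-training.

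## 1 Introduction

Pruning extracts a small model from a large one, usually after the large one has been trained. Work on lottery tickets [4] and early-bird tickets [5] suggests that much of this training can be skipped. For two-layer networks, a convenient algorithm on which to study the matter is the greedy forward selection of Ye et al. [2].

Wolfe, Liao, Wang, Kim and Kyrillidis [1] connected this algorithm to pre-training. They bound the loss of $k$ neurons selected out of $N$ by $O(\sqrt N\log k/k)$ plus the loss of the dense network. They also observe in passing that selection resembles training, since choosing a neuron twice increases its weight. This raises a question that their bound leaves open: how much training does the pruning phase perform, and of what kind?

We show that *selecting $k$ neurons is equivalent to averaging the first $k$ iterates of kernel gradient descent with step size*

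$$h=\frac{2\log(1/\omega)}{\operatorname{tr}K_0},$$

*up to a noise term whose covariance we compute.* Here $\omega$ is the initial scale of the output weights, and $K_0$ is the kernel matrix of the training set. The equivalence has three notable features.

- The hidden gradient descent starts from zero. Pre-training only makes a negative rank-one correction to its kernel.
- For every pre-training length, the pruned network approaches the *fully* trained dense network, on test inputs as well as training inputs.
- Repeated selections are rare, and forbidding them gives the same limit.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_H^2=u^\top Hu$. The phrase "with high probability" means with probability tending to one as the dataset size $m$ tends to infinity. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the parameters $B\ge1$ and $\tau>0$ introduced below.

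**Network Parameterization.** As in [1], the dense network and the subnetwork on a multiset $\mathcal S$ of neurons are

$$f(x)=\sum_{i=1}^N b_i\tanh(a_i^\top x),\qquad f_{\mathcal S}(x)=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}Nb_i\tanh(a_i^\top x).$$

Pre-training consists of $t\ge0$ steps of gradient descent on both layers, with step size $\eta$ and loss $\mathcal L[f]=\frac12\sum_{j\le m}(f(x_j)-y_j)^2$.

**Assumption 1** (Neural Network). *The initial weights $a_{i,0}\sim\mathcal N(0,I_d)$ and $b_{i,0}\sim\mathcal N(0,\omega^2)$ are independent. For a fixed $\delta\in(0,1/10]$,*

$$m^{1/\delta^2}\le N\le e^{m^{1/4}},\qquad \frac1{BN}\le\omega\le N^{-2/3},\qquad 0<\eta N\le\frac1{2B^2}.$$

The range of $\omega$ contains the mean-field scale $1/N$ and the scale $m^{-1/2}N^{-3/4}$ used in the proof of Lemma 3 of [1]. We put $\sigma=N\omega$ and $L=2\log(1/\omega)$.

**The Dataset.** The rows of $X\in\mathbb R^{n\times d}$ are unit vectors $x_1,\dots,x_n$. The first $m$ are training inputs and the rest are test inputs. We identify a function with its vector of $n$ values and pad the label vector $y$ with zeros. Let $\Pi$ project onto the first $m$ coordinates, and define

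$$G=XX^\top,\qquad \psi(a)=\tanh(Xa),\qquad K=\mathbb E\,\psi(a)\psi(a)^\top\quad(a\sim\mathcal N(0,I_d)).$$

We identify $K_0=\Pi K\Pi$ with the $m\times m$ training block and take inverses on that block. The diagonal entries of $K$ all equal a constant $\kappa\approx0.394$, so $h=L/(\kappa m)$.

**Assumption 2** (Data). *We have $n\le Bm$, $\|X\|\le B$, $K_0\succeq B^{-1}I_m$ and $\|y\|=1$. Moreover, $m^{1/4}\|Ay\|_\infty\to0$ for every fixed, possibly empty, product $A$ of the matrices $\Pi,G,K$.*

The Gaussian Poincaré inequality gives $\|K\|\le B^2$. The last condition says that the labels are spread over the dataset.

Orthonormal inputs with labels $\pm m^{-1/2}$ satisfy the assumption. So do, with high probability, uniformly random inputs with $d\ge cm$ and labels proportional to $F(x_j^\top w)$ plus standard Gaussian noise, where $F$ is odd and Lipschitz and $w\sim\mathcal N(0,I_d)$. There, a Hermite term of degree at least three bounds $K_0$ below, and Gaussian concentration gives $\|Ay\|_\infty\lesssim\sqrt{\log m/m}$.

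## 2 Greedy forward selection on a pre-trained network

Let $\Phi_i=Nb_{i,t}\psi(a_{i,t})$ be the output vector of neuron $i$ after pre-training. The algorithm starts from $\mathcal S_0=\emptyset$. At step $j$ it adds an index $i_j$ that minimizes the loss of the enlarged subnetwork $\mathcal S_j$. The version in [1, 2] allows any index. The version *without replacement* allows only unused ones.

With $\tilde u_j=h\,(jy-\sum_{l<j}\Phi_{i_l})$, step $j$ minimizes $\|\Pi(\tilde u_j-h\Phi_i)\|$. Equivalently, it maximizes the *gain*

$$2\langle\Pi\tilde u_j,\Phi_i\rangle-h\|\Pi\Phi_i\|^2.\tag{1}$$

To describe the candidates, define

$$v=v_t=\eta N\sum_{l=0}^{t-1}(I-\eta NK_0)^ly,\qquad \psi_i=\psi(a_{i,0}),\qquad \beta_i=Nb_{i,0}+\langle v,\psi_i\rangle.$$

The vector $v$ is deterministic, and $\|v\|\le B$.

**Lemma 1.** *With high probability, for all $t$, we have $\max_i\|\Phi_i-\beta_i\psi_i\|\le m^{-10}$, and the dense network is within $m^{-9}$ of $Kv_t$.*

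This is a routine lazy-training estimate, proved in Appendix A. In particular, the fully trained network is close to $f_\infty=KK_0^{-1}y$.

The kernel that governs pruning is

$$H=K-\frac{Kvv^\top K}{\sigma^2+v^\top Kv}.$$

If $\psi_i$ were Gaussian, $H$ would be its covariance given $\beta_i$. It appears because the algorithm uses neurons whose $\beta_i$ is nearly zero. The Sherman–Morrison formula shows that $H_0=\Pi H\Pi$ satisfies

$$H_0^{-1}=K_0^{-1}+\sigma^{-2}vv^\top.\tag{2}$$

Hence $H_0\succeq cI_m$. Also $0\preceq H\preceq K$.

Let $g_s$ be gradient flow with kernel $H$, and let $\bar g_s$ be its time average:

$$\dot g_s=H\Pi(y-g_s),\quad g_0=0,\qquad \bar g_s=\frac1s\int_0^sg_{s'}\,ds'.$$

Put $U_s=s(y-\bar g_s)=\int_0^se^{-s'H\Pi}y\,ds'$. The noise will be described by

$$\Sigma_s=\frac1{\kappa m}\int_0^s\rho(s')\,e^{-(s-s')H\Pi}Ke^{-(s-s')\Pi H}\,ds',\qquad \rho(s)=U_s^\top H_0U_s+\operatorname{tr}(H_0\Sigma_s).\tag{3}$$

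This is a linear Volterra equation for the scalar function $\rho$. Its unique solution is bounded and Lipschitz on bounded intervals, uniformly in $m$.

## 3 What kind of training does greedy selection perform?

Fix $\tau>0$ and let $k=\lfloor\tau/h\rfloor$. Throughout, Assumptions 1 and 2 hold, $\delta$ is small in terms of $B,\tau$, and $m$ is sufficiently large. Thus

$$\log N\le L\le3m^{1/4},\qquad \log m\le\delta^2L,\qquad L^{-1/2}\le\delta^2,\qquad k\log m\le C\delta^2m.\tag{4}$$

The difficulty is that every step searches the same pool of non-Gaussian neurons, and may reuse them. We first describe a nearly optimal neuron for a fixed residual. We then control all nearly greedy sequences at once.

### 3.1 Describing a Nearly Optimal Neuron

Write $\phi(a)=\psi(a)/\sqrt L$ and $(\gamma^i,\phi^i)=\operatorname{sign}(\beta_i)\,(\sqrt L\beta_i,\psi_i/\sqrt L)$. These pairs are independent and identically distributed, with $\gamma^i\ge0$ and $\gamma^i\phi^i=\beta_i\psi_i$. By sign symmetry and $N/\sigma=e^{L/2}$, every $F\ge0$ satisfies

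$$N\,\mathbb EF(\gamma^1,\phi^1)=\frac{2e^{L/2}}{\sqrt{2\pi L}}\,\mathbb E_a\int_0^\infty F(\gamma,\phi(a))\exp\Big(-\frac L{2\sigma^2}\big(\langle v,\phi(a)\rangle-\tfrac\gamma L\big)^2\Big)d\gamma.\tag{5}$$

**Lemma 2.** *Fix at most $m^C$ matrices $A$ and at most $e^{Cm}$ tuples $(A_1,\dots,A_p)$ with $p\le k$, all matrices being deterministic and of norm at most $C$. With high probability, the following hold for all of them.*

*(a) $\big|h\langle\phi^i,A\phi^i\rangle-\operatorname{tr}(AK)/(\kappa m)\big|\le\delta^2$ for every $i$.*

*(b) $h\big\|\sum_lc_lA_l\phi^{i_l}\big\|^2\le C\sum_lc_l^2$ for all distinct $i_1,\dots,i_p$ and all real $c_l$.*

The proof is in Appendix B.

Linear functions of $\phi(a)$ behave like Gaussians only in directions spread over many coordinates, so we need a measure of localization. Let $r=\lceil L^2\rceil$. Let $\|u\|_{(r)}$ be the Euclidean norm of the $r$ coordinates of $u$ that are largest in absolute value. Define the norm

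$$\operatorname{loc}(u)=\sup_A\|Au\|_{(r)},$$

where $A$ ranges over all products, including the empty one, of $\Pi/(2B^2)$, $G/(2B^2)$ and $K/(2B^2)$. Then $\operatorname{loc}(u)\le\|u\|$, and each of $\Pi,G,K$ increases $\operatorname{loc}$ by a factor of at most $2B^2$.

A product of length $p$ has norm at most $2^{-p}$, so Assumption 2 gives $\operatorname{loc}(y)\to0$. Next, $v=\varphi_t(K_0)y$, where $\varphi_t(x)=(1-(1-\eta Nx)^t)/x$ is bounded and $B^2$-Lipschitz on $[1/B,B^2]$. Uniform polynomial approximation therefore gives $\operatorname{loc}(v)\to0$, uniformly in $t$ and $\eta$. Consequently,

$$\operatorname{loc}(y)+\operatorname{loc}(v)\le\delta,\qquad \operatorname{loc}(Hu)\le C\big(\operatorname{loc}(u)+\delta\|u\|\big).\tag{6}$$

Take $\frac12$-nets of the $r$-sparse unit spheres and products of length at most $\log_2m$. This produces a set $\mathcal Q$ of $e^{o(m)}$ vectors in the unit ball with

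$$\operatorname{loc}(u)\le2\max_{q\in\mathcal Q}\langle q,u\rangle+\|u\|/m.\tag{7}$$

**Lemma 3.** *Let $\|z\|\le C$, and let $\bar z$ be $z$ with its $r$ largest coordinates set to zero. Define a probability measure $Q_z$ and a number $\Lambda(z)$ by*

$$dQ_z=e^{L(\langle\bar z,\phi(a)\rangle-\Lambda(z))}\,d\mathcal N(0,I_d),$$

*and put $\mu_z=\mathbb E_{Q_z}\phi(a)$. For every $q\in\mathbb R^n$:*

*(a) $\mathbb E_{Q_z}e^{L\langle q,\phi(a)-\mu_z\rangle}\le e^{B^2L\|q\|^2}$.*

*(b) $|\langle q,\mu_z-Kz\rangle|\le C\operatorname{loc}(q)\operatorname{loc}(z)+C\delta^2\|q\|$.*

*(c) $|\Lambda(z)-\frac12z^\top Kz|\le C(\operatorname{loc}(z)^2+\delta^2)$.*

The proof is in Appendix C. The errors are quadratic in $\operatorname{loc}$, which will let us apply Gronwall's inequality.

Call $e$ a *direction* if $\Pi e=e$ and $\|e\|_H=1$. Then $\|e\|\le C$. Put $\varepsilon(e)=\operatorname{loc}(e)+\delta$. The next lemma says that correlation about $1$ with $e$ is always available, and that neurons achieving it resemble $He$ in any fixed projection.

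**Lemma 4.** *There is a constant $\varepsilon_0>0$ such that the following hold for directions $e$ with $\varepsilon=\varepsilon(e)\le\varepsilon_0$.*

*(a) With high probability, for all such $e$ and all $\lambda\in[1/m,2B\tau]$, at least $m$ neurons satisfy $\langle e,\phi^i\rangle\ge1-C\varepsilon^2$ and $|\gamma^i-\lambda|\le2\delta\lambda$.*

*(b) Given a constant $C_1$, let $\mathcal E(e)=\{(\gamma,\phi):\langle e,\phi\rangle\ge1-C_1\varepsilon^2,\ \gamma\le C_1\langle e,\phi\rangle\}$. There are $c,C$ such that, for $\|q\|\le1$,*

$$N\,\mathbb E\Big[\exp\big(cL\langle q,\phi^1-He\rangle^2\big);\ (\gamma^1,\phi^1)\in\mathcal E(e)\Big]\le\exp(CL\varepsilon^2).$$

*Proof.* Put $\alpha=v^\top Ke/(\sigma^2+v^\top Kv)$ and $z=e-\alpha v$. Then $|\alpha|\le C$ and $\operatorname{loc}(z)\le C\varepsilon$. Direct calculation gives

$$Kz=He,\qquad v^\top Kz=\sigma^2\alpha,\qquad z^\top Kz+\sigma^2\alpha^2=1.\tag{8}$$

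(a) Let $\theta\in[\frac12,1]$. By Lemma 3(a,b), with $Q_{\theta z}$-probability at least $\frac12$,

$$\langle\bar z,\phi\rangle=\theta z^\top Kz+O(\varepsilon^2),\qquad\langle e,\phi\rangle=\theta+O(\varepsilon^2),\qquad\langle v,\phi\rangle=\theta\sigma^2\alpha+O(\varepsilon^2).$$

By Lemma 3(c), this event has Gaussian probability at least $\exp(-\frac L2\theta^2z^\top Kz-CL\varepsilon^2)$. On it, for $|\gamma-\lambda|\le\delta\lambda$, the exponential in (5) is at least $\exp(-\frac L2\theta^2\sigma^2\alpha^2-CL\varepsilon^2)$. By (8), the expected number of neurons meeting all these conditions is at least

$$m^{-2}\exp\big(\tfrac L2(1-\theta^2)-CL\varepsilon^2\big).$$

Choose $\theta=1-(2C+10)\varepsilon^2$, which is allowed for small $\varepsilon_0$. By (4), the expectation is then at least $m^3$.

Apply Chernoff's bound on an $m^{-2}$-net of the admissible pairs $(e,\lambda)$, which has $\exp(O(m\log m))$ points. Since $\|\phi^i\|\le\sqrt n$, the conclusion extends from the net to all pairs.

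(b) We first show that, for every $q\in\mathbb R^n$,

$$N\,\mathbb E\big[\exp(L\langle q,\phi^1-He\rangle);\mathcal E(e)\big]\le\exp\big(CL(\varepsilon^2+\|q\|^2)\big).\tag{9}$$

On $\mathcal E(e)$, the inequality $\gamma^1>\sqrt L$ forces $|\langle e,\psi_1\rangle|>L/C_1$. This has probability at most $2\exp(-cL^2)$. By Cauchy–Schwarz, that part contributes at most $\exp(-cL^2+CL(1+\|q\|^2))$, which is small enough.

For $\gamma\le\sqrt L$, use (5) together with

$$-\frac{x^2}{2\sigma^2}\le-\alpha x+\frac{\sigma^2\alpha^2}2,\qquad \mathbf 1_{\mathcal E(e)}\le\exp\big(L(\langle e,\phi\rangle-1+C_1\varepsilon^2)\big).$$

The contribution is at most

$$\exp\Big(L\big[-\tfrac12+\tfrac12\sigma^2\alpha^2-\langle q,He\rangle+C\varepsilon^2\big]\Big)\,\mathbb E_a\exp\big(L\langle z+q,\phi(a)\rangle\big).$$

Change measure to $Q_z$, and apply Lemma 3 with the vector $q+z-\bar z$. Since $\|z-\bar z\|\le C\varepsilon$ and $|\langle z-\bar z,Kz\rangle|\le C\varepsilon^2$, the last expectation is at most

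$$\exp\Big(L\big[\tfrac12z^\top Kz+\langle q,Kz\rangle+C\varepsilon^2+C\|q\|^2\big]\Big).$$

The main terms cancel by (8), proving (9).

Finally, replace $q$ in (9) by $\sqrt{2c/L}\,xq$ and average over $x\sim\mathcal N(0,1)$. For small $c$ this gives (b). ∎

### 3.2 Controlling the Whole Sequence of Selections

Write $(\gamma_j,\phi_j)$ for the pair selected at step $j$, and put $s_j=jh$. Define

$$u_j=s_jy-h\sum_{l<j}\gamma_l\phi_l,\qquad \Pi u_j=\lambda_je_j,\qquad\varepsilon_j=\varepsilon(e_j),$$

where $\lambda_j\ge0$ and $e_j$ is a direction (a fixed one if $\Pi u_j=0$). Lemma 1 gives $\|u_j-\tilde u_j\|\le s_jm^{-10}$.

Let $j^\circ$ be the first step at which neuron $i_j$ was selected. Step $j$ is *fresh* if $j^\circ=j$, and a *repeat* otherwise. The sequence $(j^\circ)_{j\le p}$ is the *pattern* of the first $p$ steps. Set

$$\zeta_j=\phi_j-He_{j^\circ},\qquad\xi_j=\gamma_j\zeta_j,\qquad w_j=\gamma_je_{j^\circ}-\lambda_je_j.$$

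Then $\gamma_j\phi_j=H\Pi u_j+\xi_j+Hw_j$. These three terms will be the gradient step, the noise, and a negligible error. With $M=I-hH\Pi$, we obtain

$$u_j=\bar u_j-h\sum_{l<j}M^{j-1-l}(\xi_l+Hw_l),\qquad\bar u_j=h\sum_{l=0}^{j-1}M^ly.\tag{10}$$

Let $c_0=\frac12\exp(-2B^2\tau)$. For $l\le k$ we have $\|M^l\|\le C$ and $\Pi M^l=(I-hH_0)^l\Pi\succeq2c_0\Pi$.

For a set $J$ of steps, define

$$n_i(J)=\#\{j\in J:j^\circ=i\},\qquad Z(J)^2=h\sum_{i\text{ fresh}}n_i(J)^2\gamma_i^2.$$

Write $[p]=\{1,\dots,p\}$. Call step $j$ *regular* if

$$\varepsilon_j\le\varepsilon_0,\qquad c_0s_j\le\|\Pi u_j\|\le2s_j,\qquad Z([j-1])\le(2B\sqrt\tau+1)s_j.\tag{11}$$

Step 1 is regular by (6). We will show by induction that all steps are. The following lemmas hold together on an event of high probability.

**Lemma 5.** *If steps $1,\dots,j$ are regular, with $j\le k$, then*

$$2\gamma_j\lambda_j\langle e_j,\phi_j\rangle\ge(1-C\varepsilon_j^2)(\gamma_j^2+\lambda_j^2).\tag{12}$$

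*Moreover, $(\gamma_j,\phi_j)\in\mathcal E(e_j)$ for a suitable constant $C_1$, and $\|\Pi u_{j+1}\|\le2s_{j+1}$.*

*Proof.* Regularity gives $\lambda_j\in[1/m,2B\tau]$. By Lemmas 1 and 2(a), the gain (1) of any neuron $(\gamma,\phi)$ is within $2\delta^2(\gamma^2+\lambda_j^2)$ of

$$2\gamma\lambda_j\langle e_j,\phi\rangle-\gamma^2.$$

Since $k<m$, Lemma 4(a) supplies an unused neuron with gain at least $(1-C\varepsilon_j^2)\lambda_j^2$. The selected neuron does at least as well, which gives (12).

Decrease $\varepsilon_0$ so that $C\varepsilon_0^2\le\frac12$. Then (12) implies $\langle e_j,\phi_j\rangle\ge1-C\varepsilon_j^2$ and $\gamma_j\le4\lambda_j\langle e_j,\phi_j\rangle$. Finally, the first $j$ gains are positive, so $\|\Pi\tilde u_{l+1}\|\le\|\Pi\tilde u_l\|+h$ for $l\le j$. ∎

A *rule* assigns to each pattern and each of its fresh steps $i$ a vector $q_i$ with $\|q_i\|\le1$. This vector may depend on the entire pattern and on the pairs $(\gamma_l,\phi_l)$ with $l<i$.

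**Lemma 6.** *Fix at most $\exp(C\delta^2m)$ rules. With high probability, for each of them and each $p\le k$ such that steps $1,\dots,p$ are regular,*

$$h\sum_{i\le p\text{ fresh}}\langle q_i,\zeta_i\rangle^2\le C\Big(\delta^2+h\sum_{i\le p}\varepsilon_i^2\Big).$$

*Proof.* Fix a rule, a length $p$, a pattern with $p'$ fresh steps, and distinct neuron indices for those steps. Define $u_j,e_j,\zeta_j$ by the formulas above, whether or not the algorithm makes these choices. Each fresh pair is then independent of its $e_i$ and $q_i$. By Lemma 4(b) and successive conditioning, the product

$$\prod_{i\text{ fresh}}\exp\big(cL\langle q_i,\zeta_i\rangle^2-CL\varepsilon_i^2\big)\,\mathbf 1\{\varepsilon_i\le\varepsilon_0,\ (\gamma_i,\phi_i)\in\mathcal E(e_i)\}$$

has expectation at most $N^{-p'}$.

There are at most $N^{p'}$ choices of indices. There are at most $k^{k+1}\le\exp(C\delta^2m)$ lengths and patterns. By Markov's inequality, with high probability all these products are at most $\exp(C\delta^2m)$.

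Along the actual run, the indicators equal one by Lemma 5. Take logarithms and use $L=\kappa mh$. ∎

**Lemma 7.** *Suppose steps $1,\dots,p$ are regular, with $p\le k$, and step $p+1$ satisfies the last two conditions in (11). Then $\varepsilon_j\le C\delta$ for all $j\le p+1$. In particular, step $p+1$ is regular.*

*Proof.* For $j\le p+1$,

$$u_j=s_jy-h\sum_{i<j\text{ fresh}}n_i([j-1])\,\gamma_i(He_i+\zeta_i).$$

Use (6), (7), Cauchy–Schwarz, and Lemma 6 with the constant rules $q_i=q\in\mathcal Q$. This gives

$$\operatorname{loc}(u_j)\le\delta s_j+C\,Z([j-1])\Big(\delta^2+h\sum_{i<j}\varepsilon_i^2\Big)^{1/2}.$$

Since $\lambda_j\ge cs_j$ and $Z([j-1])\le Cs_j$, we get $\varepsilon_j^2\le C(\delta^2+h\sum_{i<j}\varepsilon_i^2)$. The discrete Gronwall inequality finishes the proof. ∎

The right side in Lemma 6 is therefore $O(\delta^2)$. It follows that the noise vectors of different neurons behave as if they were uncorrelated.

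**Lemma 8.** *Fix at most $m^C$ deterministic arrays of vectors $(q_j)$ and of matrices $(A_j)$, $(A_{jl})$, with entries of norm at most $C$. With high probability, whenever steps $1,\dots,p$ are regular, $p\le k$ and $J\subseteq[p]$, the following hold with $Z=Z([p])$:*

$$\Big|h\sum_{j\in J}\langle q_j,\xi_j\rangle\Big|\le C\delta Z,\qquad\Big\|h\sum_{j\in J}A_j\xi_j\Big\|\le CZ(J),\tag{13}$$

$$h^2\sum_{j\in J,\ l\le p}\xi_j^\top A_{jl}\xi_l=\frac h{\kappa m}\sum_{\substack{j\in J,\ l\le p\\ j^\circ=l^\circ}}\gamma_j^2\operatorname{tr}(A_{jl}K)+O(\delta Z^2).\tag{14}$$

*Proof.* Group the steps by neuron, noting that $\xi_j=\xi_{j^\circ}$, and write $n_i=n_i([p])$. There are at most $2^k$ sets $J$, so the families used below are small enough for Lemmas 2 and 6.

For the first bound, use Cauchy–Schwarz and Lemma 6 with the rule $(Cn_i)^{-1}\sum_{j\in J,\,j^\circ=i}q_j$.

For the second, apply Lemma 2(b) with coefficients $n_i(J)\gamma_i$ and with the group averages of the $A_j$. The terms containing $He_i$ contribute at most $Ch\sum_in_i(J)\gamma_i\le CZ(J)$.

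In (14), the pairs with $j^\circ=l^\circ$ give the main term with error $O(\delta Z^2)$. This follows from Lemma 2(a) and $\|\phi_j\|\le Ch^{-1/2}$. The remaining pairs sum to

$$h\sum_{i\text{ fresh}}n_i\gamma_i\langle z_i,\zeta_i\rangle,\qquad z_i=h\sum_{i'<i\text{ fresh}}n_{i'}\gamma_{i'}\bar A_{ii'}\zeta_{i'}.$$

Here the matrices $\bar A_{ii'}$ have norm at most $C$ and are determined by the array, the pattern and $J$. The argument for the second bound gives $\|z_i\|\le CZ$. The vectors $z_i/\|z_i\|$, taken to be zero when $z_i=0$, form a rule. So Lemma 6 and Cauchy–Schwarz bound the sum by $C\delta Z^2$. ∎

It remains to control the errors $w_j$ and the repeats. Selecting a neuron makes its own noise negatively correlated with later residuals, so it becomes a poor candidate for reuse. Let $R_p$ be the set of repeats among the first $p$ steps, and put

$$Y_p=h\sum_{j\le p}\|w_j\|_H^2,\qquad W_p=h\sum_{j\le p}\|w_j\|_H,\qquad V_p=Z(R_p)^2.$$

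**Lemma 9.** *With high probability, steps $1,\dots,k+1$ are regular, and $Y_p+V_p+W_p^2\le C\delta s_p^2$ for all $p\le k$.*

*Proof.* Suppose steps $1,\dots,p$ are regular. Since $|\gamma_j-\lambda_j|\le\|w_j\|_H$, the quantity $Z=Z([p])$ satisfies

$$Z\le2B\sqrt\tau\,s_p+\sqrt{Y_p}+\sqrt{V_p}.\tag{15}$$

Subtract $2\gamma_j\lambda_je_j^\top He_{j^\circ}$ from both sides of (12), and use Lemma 7. The result is

$$\|w_j\|_H^2\le2\langle\Pi u_j,\xi_j\rangle+C\delta^2(\gamma_j^2+\lambda_j^2).$$

Multiply by $h$ and sum over $j\le p$. The inner products at fresh steps contribute at most $C\delta s_pZ$, by Lemma 6 with the rule $e_i/\|e_i\|$. At repeats, substitute (10). This gives three terms.

- The term containing $\bar u_j$ is at most $C\delta s_pZ$, by (13) with $q_j=\Pi\bar u_j/s_p$.
- The term containing $\xi_l$ is at most $C\delta Z^2-cV_p$, by (14). Indeed, $\operatorname{tr}(\Pi M^{j-1-l}K)\ge2c_0\kappa m$, and a neuron selected $n_i$ times gives $\binom{n_i}2\ge\frac12(n_i-1)^2$ pairs $l<j$.
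- The term containing $w_l$ is at most $CW_p\sqrt{V_p}$. To see this, sum over $j\in R_p$ first and use the second bound in (13).

Together with (15), these bounds give

$$Y_p+cV_p\le C\delta(s_p^2+Y_p+V_p)+CW_p\sqrt{V_p}.$$

For small $\delta$, it follows that $Y_p+V_p\le C(\delta s_p^2+W_p^2)$. The same holds for every shorter prefix. Hence, for $p''\le p'\le p$, Cauchy–Schwarz gives

$$W_{p'}\le W_{p''}+C\sqrt{h(p'-p'')}\,\big(\sqrt\delta\,s_p+W_{p'}\big).$$

If $C\sqrt{h(p'-p'')}\le\frac12$, this yields $W_{p'}\le2W_{p''}+\sqrt\delta\,s_p$. A bounded number of such blocks covers $[p]$. Thus $W_p\le C\sqrt\delta\,s_p$, and the claimed estimate holds at $p$.

We now check step $p+1$. The last condition in (11) follows from (15). By (10) and (13),

$$\|\Pi u_{p+1}\|\ge\langle y,u_{p+1}\rangle\ge2c_0s_{p+1}-C\delta Z-CW_p\ge c_0s_{p+1}.$$

The upper bound on $\|\Pi u_{p+1}\|$ is in Lemma 5. Lemma 7 then shows that step $p+1$ is regular, which closes the induction. ∎

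### 3.3 Connecting with Gradient Descent

We can now identify the pruned network.

**Theorem 1.** *For every $B\ge1$ and $\tau>0$ there are $\delta_0,C>0$ with the following property. Let Assumptions 1 and 2 hold with $\delta\le\delta_0$. Pre-train for any number $t=t(m)\ge0$ of steps. Then run $k=\lfloor\tau/h\rfloor$ steps of greedy forward selection, with or without replacement, and write*

$$f_{\mathcal S_k}=\bar g_\tau+\Delta.$$

*For any deterministic $q\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$ of norm at most one, with high probability,*

$$|\langle q,\Delta\rangle|\le C\sqrt\delta,\qquad\big|\Delta^\top A\Delta-\tau^{-2}\operatorname{tr}(A\Sigma_\tau)\big|\le C\sqrt\delta,$$

*and at most $C\delta^{1/3}k$ steps are repeats. If $\log N/\log m\to\infty$, both errors and the fraction of repeats tend to zero in probability.*

*Proof.* For $p\le k$, let $D_p=u_{p+1}-\bar u_{p+1}$. By (10) and Lemma 9,

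$$\Big\|D_p+h\sum_{l\le p}M^{p-l}\xi_l\Big\|\le C\sqrt\delta.$$

So (13) gives $\|D_p\|\le C$ and $\langle q,D_p\rangle=O(\sqrt\delta)$.

Now apply (14). Pairs of different steps that use the same neuron contribute $O(V_p)$. Also $h\sum_l|\gamma_l^2-\lambda_l^2|\le C\sqrt{Y_p}$. Therefore

$$D_p^\top AD_p=\frac h{\kappa m}\sum_{l\le p}\lambda_l^2\operatorname{tr}\big(AM^{p-l}K(M^\top)^{p-l}\big)+O(\sqrt\delta).\tag{16}$$

Use these estimates also with the matrix $H_0$ and the vectors $H_0\bar u_{p+1}$. Since $\lambda_{p+1}^2=u_{p+1}^\top H_0u_{p+1}$, we find

$$\lambda_{p+1}^2=\bar u_{p+1}^\top H_0\bar u_{p+1}+\frac h{\kappa m}\sum_{l\le p}\lambda_l^2\operatorname{tr}\big(H_0M^{p-l}K(M^\top)^{p-l}\big)+O(\sqrt\delta).$$

We have $\|M^l-\exp(-lhH\Pi)\|\le Ch$ and $\|\bar u_j-U_{s_j}\|\le Ch$. By (3), the values $\rho(s_j)$ satisfy the same recursion up to $O(h)$. Gronwall's inequality gives $\lambda_j^2=\rho(s_j)+O(\sqrt\delta)$.

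The right side of (16) at $p=k$ is therefore $\operatorname{tr}(A\Sigma_\tau)+O(\sqrt\delta)$. Since $f_{\mathcal S_k}=y-(\tilde u_{k+1}-hy)/s_k$, we have $\|\Delta+D_k/\tau\|=o(1)$. This proves both estimates.

Finally, $\lambda_j\ge cjh$ implies

$$c\,(h|R_k|)^3\le h\sum_{j\in R_k}\lambda_j^2\le2(V_k+Y_k)\le C\delta.$$

This bounds the number of repeats. The algorithm's optimality was used only in Lemma 5, through comparison with an unused neuron, so the proof covers both versions. ∎

The interpretation is simplest when $t=0$ or $\sigma\to\infty$; the latter holds at the output scale of [1]. In both cases $\|H-K\|\to0$. By Lemma 1, $\bar g_\tau$ is then, up to $o(1)$, the average of the first $k$ iterates of the dense network itself, trained with step size $h/N$. In this sense *each selected neuron is worth one gradient step of size $h/N$*.

Theorem 1 determines the training loss and the test discrepancy $\frac12\|(I-\Pi)(f_{\mathcal S_k}-f_\infty)\|^2$. Up to $O(\sqrt\delta)$, they equal

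$$\mathcal L^*=\frac{\|\Pi U_\tau\|^2+\operatorname{tr}(\Pi\Sigma_\tau)}{2\tau^2},\qquad \mathcal T^*=\frac12\|(I-\Pi)(\bar g_\tau-f_\infty)\|^2+\frac{\operatorname{tr}((I-\Pi)\Sigma_\tau)}{2\tau^2}.$$

These expressions simplify for long runs.

**Theorem 2.** *Put $\Gamma_t=y^\top K_0^{-1}y+\sigma^{-2}\langle v_t,y\rangle^2$ and $K_\perp=K-KK_0^{-1}K$. For $\tau\ge1$, with constants depending only on $B$,*

$$2\tau^2\mathcal L^*=\big\|K_0^{-1}y+\sigma^{-2}\langle v_t,y\rangle v_t\big\|^2+\frac{\Gamma_t}\kappa+O\big(e^{-c\tau}+m^{-1}\big),$$

$$\tau\,\mathcal T^*=\frac{\Gamma_t\operatorname{tr}K_\perp}{\kappa m}+O(\tau^{-1}).$$

*Both $\Gamma_t$ and the squared norm above are strictly increasing in $t$.*

*Proof.* By (2), $\Gamma_t=y^\top H_0^{-1}y$, and the squared norm is $\|H_0^{-1}y\|^2$. Also $\Pi U_s=H_0^{-1}y+O(e^{-cs})$. Thus (3) reads

$$\rho(s)=\Gamma_t+O(e^{-cs})+\int_0^sF(s-s')\rho(s')\,ds',\qquad F(s)=\frac{\operatorname{tr}(H_0e^{-2sH_0}K_0)}{\kappa m}.$$

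Here $0\le F(s)\le Ce^{-cs}$ and $\int_0^\infty F=\frac12$. So $\rho-2\Gamma_t$ solves the same convolution equation with forcing $O(e^{-cs})$. For small $c'>0$ we have $\int_0^\infty e^{c's}F(s)\,ds\le\frac34$. Hence $\rho(s)=2\Gamma_t+O(e^{-c's})$.

It follows that

$$\operatorname{tr}(\Pi\Sigma_\tau)=\frac{\Gamma_t\operatorname{tr}(H_0^{-1}K_0)}{\kappa m}+O(e^{-c\tau}).$$

By (2), $\operatorname{tr}(H_0^{-1}K_0)=m+O(1)$. This proves the first formula.

Since $\Pi v=v$, we have $HH_0^{-1}=KK_0^{-1}$. Hence $e^{-sH\Pi}=P+O(e^{-cs})$ with $P=I-KK_0^{-1}$. Moreover, $y-Py=f_\infty$ and $PKP^\top=K_\perp$. Therefore

$$\bar g_\tau=f_\infty+O(\tau^{-1}),\qquad \operatorname{tr}\Sigma_\tau=\frac{2\tau\Gamma_t\operatorname{tr}K_\perp}{\kappa m}+O(1).$$

This proves the second formula.

Finally, $v_t=\varphi_t(K_0)y$, where $\varphi_t\ge0$ is strictly increasing in $t$ at every eigenvalue. Expanding in an eigenbasis of $K_0$ gives the monotonicity. ∎

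Since $\tau\approx kh$, the training loss decays as $1/k^2$. The test discrepancy decays only as $1/k$ whenever $\operatorname{tr}K_\perp$ is of order $m$. Later selections correct earlier noise on the training inputs, but they leave the part with covariance $K_\perp$ uncorrected. The cost of pre-training is of constant order at the mean-field scale and vanishes as $\sigma\to\infty$.

## 4 Related work

Ye et al. [2] introduced this pruning algorithm. They proved an $O(1/k^2)$ bound under an interior-point condition, for untrained as well as trained networks. Ye, Wu and Liu [3] obtained exponential rates by also optimizing the coefficients. Wolfe et al. [1] made the dependence on pre-training explicit, with a bound that becomes informative when $k\gg\sqrt N$. These results are upper bounds. *Theorem 1 gives the value of the loss, and the test predictions, at the scale $k\asymp m/\log N$ where the loss falls.* Recent asymptotic analyses of pruning treat other procedures, such as magnitude pruning [12] and spectral truncation of quadratic networks [13].

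The view of greedy fitting as functional gradient descent comes from boosting [8]. If each new neuron could be rescaled freely, forward selection would be the relaxed greedy algorithm of Barron, Cohen, Dahmen and DeVore [7]. Exact high-dimensional limits for boosting, including componentwise greedy selection with a sparse signal, appear in [11].

The closest technical precedent is the sparse regression encoder of Venkataramanan, Sarkar and Tatikonda [9]. There the largest of $N$ Gaussian correlations likewise produces progress $2\log N/m$ per step. Their dictionary is isotropic and Gaussian, the coefficients are set in advance, and each step searches a new independent section. Here a single trained, anisotropic, non-Gaussian pool is searched at every step.

Volterra equations of the form (3) describe stochastic gradient descent in the work of Paquette et al. [10]. Lemma 1 follows the standard argument of Du et al. [6]. Lemma 3 adapts the covariance method behind Chatterjee's second-order Poincaré inequality [15].

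## 5 A solvable example

Take orthonormal inputs with $n=m$ and labels $\pm m^{-1/2}$. Then $K=\kappa I$ and

$$H=\kappa\big(I-(1-\nu)yy^\top\big),\qquad\nu=\frac{\kappa\sigma^2}{\kappa\sigma^2+\big(1-(1-\eta N\kappa)^t\big)^2}.$$

Use the time variable $x=\kappa\tau\approx kL/m$, and let $\chi(x)=(1-e^{-\nu x})/\nu$. Then $\kappa U_\tau=\chi(x)y$. By (3), the function $S(x)=\kappa^2\operatorname{tr}\Sigma_\tau$ satisfies $S'=\nu\chi^2-S+O(1/m)$. Solving for $\chi^2+S$ gives

$$\mathcal L^*=\frac1{2x^2}\int_0^xe^{-(x-s)}\big(2\chi(s)+(1-\nu)\chi(s)^2\big)\,ds+O(1/m).$$

The integrand decreases in $\nu$, and $\nu$ decreases in $t$. So *for every budget $x$, the limiting loss increases with pre-training.*

Without pre-training, $\nu=1$ and the limiting loss is

$$\frac{1-(1+x)e^{-x}}{x^2}.$$

For large $x$, pre-training multiplies this by $(1+\nu)/(2\nu^2)$. With $\omega=1/N$ and full pre-training, the factor is about $8$.

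## 6 Conclusion

In wide two-layer networks, greedy forward selection carries out averaged kernel gradient descent with an explicit step size. This determines the loss and the test predictions of the subnetwork, and it reduces the effect of pre-training to one rank-one term.

The analysis concerns lazy training at budgets $k\asymp m/\log N$. It does not cover the experiments of [1], where widths are far smaller and pre-training helps. For a fixed large exponent $D$ and width $N=m^D$, our error is $O(D^{-1/4})$, so the exact limit at a fixed exponent remains open. So do the cases $N\omega\to0$ and pre-training that substantially moves the first layer.

## Appendix A: Proof of Lemma 1

Note that $N\ge m^{100}$. Let $f_l$ be the dense network after $l$ steps. By Hoeffding's inequality, Gaussian tails and Markov's inequality, with high probability

$$\Big\|\frac1N\sum_i\psi_i\psi_i^\top-K\Big\|\le N^{-1/3},\qquad\max_i|b_{i,0}|\le\omega\log N,\qquad\|f_0\|\le mN^{-1/6}.$$

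Put $\theta=\eta N$ and $z_l=y-\Pi f_l$. We show by induction that $\|z_l\|\le2(1-\theta/(2B))^l$.

Suppose this holds up to step $l$. Summing the gradient bounds

$$|b_{i,j+1}-b_{i,j}|\le\eta\sqrt m\|z_j\|,\qquad\|a_{i,j+1}-a_{i,j}\|\le\eta B|b_{i,j}|\|z_j\|$$

gives $|b_{i,j}|\le N^{-3/5}$ and $\|a_{i,j}-a_{i,0}\|\le CN^{-8/5}$ for $j\le l+1$. The first-layer update at step $l$ therefore changes the output by at most $B^2\theta N^{-6/5}\|z_l\|$. Hence

$$\|z_{l+1}-(I-\theta K_0)z_l\|\le2\theta N^{-1/3}\|z_l\|,$$

which closes the induction. Unrolling this recursion also gives

$$\theta\sum_{l\ge0}\|z_l-(I-\theta K_0)^ly\|\le CmN^{-1/6}.$$

Thus

$$Nb_{i,t}=Nb_{i,0}+\theta\sum_{l<t}\langle\psi(a_{i,l}),z_l\rangle=\beta_i+O(m^{3/2}N^{-1/6}).$$

It follows that $\|\Phi_i-\beta_i\psi_i\|\le Cm^2N^{-1/6}\le m^{-10}$. Averaging over $i$ proves the statement about the dense network. ∎

## Appendix B: Proof of Lemma 2

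We use the following concentration inequality [14]. If a probability density is proportional to $e^{-V}$ with $\nabla^2V\succeq\varrho I$, and $F$ is $\ell$-Lipschitz, then

$$\mathbb E\,e^{F-\mathbb EF}\le e^{\ell^2/(2\varrho)}\qquad\text{and}\qquad\operatorname{Var}F\le\ell^2/\varrho.\tag{17}$$

(a) The function $a\mapsto\psi(a)^\top A\psi(a)/(\kappa m)$ is $Cm^{-1/2}$-Lipschitz and has mean $\operatorname{tr}(AK)/(\kappa m)$. A deviation of $\delta^2$ has probability at most $2e^{-c\delta^4m}$. Take a union bound over the $Nm^C$ cases.

(b) Fix the tuple, the indices, and unit vectors $x\in\mathbb R^n$ and $(c_l)\in\mathbb R^p$. Then $\sum_lc_l\langle x,A_l\psi_{i_l}\rangle$ is a centered $C$-Lipschitz function of a standard Gaussian vector. It exceeds $C'\sqrt m$ with probability at most $\exp(-cC'^2m)$.

There are at most $N^k\le e^{Cm}$ choices of indices. The two unit spheres have $\frac14$-nets of size $e^{Cm}$. A union bound with large $C'$ proves the claim. The signs in the definition of $\phi^i$ are absorbed into the $c_l$. ∎

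## Appendix C: Proof of Lemma 3

We need two more standard facts. First, the Gaussian logarithmic Sobolev and Talagrand inequalities [14] give the following coupling. If a law $Q$ has a smooth positive density $F$ relative to the standard Gaussian, the two laws can be coupled with mean squared distance at most $\mathbb E_Q\|\nabla\log F\|^2$.

Second, let $a,a'$ be independent standard Gaussians and $a_\theta=\theta a+\sqrt{1-\theta^2}\,a'$. Smooth Lipschitz functions satisfy the covariance identity (see [15])

$$\operatorname{Cov}(F_1(a),F_2(a))=\int_0^1\mathbb E\langle\nabla F_1(a_\theta),\nabla F_2(a)\rangle\,d\theta.$$

(a) We have $\|\bar z\|_\infty\le\operatorname{loc}(z)/L$. So the negative log-density of $Q_z$ has Hessian $I+O(L^{-1/2})\succeq\frac12I$. Apply (17).

(b) By the first fact, $Q_z$ can be coupled to the Gaussian with mean squared distance at most $CL$. Put $T(a)=\operatorname{diag}(\tanh'(Xa))$ and

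$$I_q(a)=\int_0^1\mathbb E_{a'}\big[q^\top T(a_\theta)\,G\,T(a)\bar z\big]\,d\theta.$$

Apply the covariance identity with $F_1=\langle q,\phi\rangle$. Take $F_2$ to be first the density of $Q_z$, and then $L\langle\bar z,\phi\rangle$. This gives

$$\langle q,\mu_z\rangle=\mathbb E_{Q_z}I_q,\qquad q^\top K\bar z=\mathbb E\,I_q.$$

Define $\bar q$ from $q$ as $\bar z$ was defined from $z$. The function $I_{\bar q}$ has Lipschitz constant at most

$$C\big(\|\bar q\|_\infty\|z\|+\|q\|\|\bar z\|_\infty\big)\le C\|q\|/L.$$

The coupling therefore yields

$$|\langle\bar q,\mu_z-K\bar z\rangle|\le CL^{-1/2}\|q\|\le C\delta^2\|q\|.\tag{18}$$

Next, restrict $GT(a)\bar z$ to any fixed $r$ coordinates. This map is $C\operatorname{loc}(z)/L$-Lipschitz. Because the inputs have equal norms, $\mathbb ET(a)$ is a multiple of the identity. So the Gaussian mean of the map has norm at most $\|G\bar z\|_{(r)}\le C\operatorname{loc}(z)$.

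Apply the variance bound in (17) to each coordinate, and then use the coupling. The expected norm of the map under $Q_z$ is at most $C\operatorname{loc}(z)$. The formula for $\langle q,\mu_z\rangle$, applied to $r$-sparse $q$, now gives $\|\mu_z\|_{(r)}\le C\operatorname{loc}(z)$.

Finally, write

$$\langle q,\mu_z-Kz\rangle=\langle\bar q,\mu_z-K\bar z\rangle-\langle K\bar q,z-\bar z\rangle+\langle q-\bar q,\mu_z-Kz\rangle.$$

The vectors $z-\bar z$ and $q-\bar q$ are $r$-sparse, with norms at most $\operatorname{loc}(z)$ and $\operatorname{loc}(q)$. So the last two terms are $O(\operatorname{loc}(q)\operatorname{loc}(z))$. Together with (18), this proves (b).

(c) We have $\Lambda(z)=\int_0^1\langle\bar z,\mu_{\theta z}\rangle\,d\theta$. Apply (b), using $\operatorname{loc}(\bar z)\le2\operatorname{loc}(z)$ and $|\langle z-\bar z,Kz\rangle|\le C\operatorname{loc}(z)^2$. ∎
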